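\documentclass[10pt,a4paper]{article}
\usepackage{charter, amsmath, amsthm, amssymb, enumerate}
\usepackage[lmargin=30mm,rmargin=30mm,tmargin=25mm,bmargin=25mm]{geometry}
\renewcommand{\baselinestretch}{1.10}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ZZ}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\title{Minimum Entropy Coloring of Trees and Chordal Graphs:\\
Tight Bounds under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We show that, under the Exponential Time Hypothesis, finding a minimum entropy coloring of an unweighted $n$-vertex tree takes time $n^{\Theta(\log n)}$. Under the same hypothesis, the complexity is $n^{\Theta(\omega\log n)}$ on unweighted chordal graphs with clique number at most $\omega$, for every fixed $\omega\ge 2$. We also prove that the problem is NP-hard on unweighted block graphs.
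\end{abstract}

\section{Introduction}

Many coloring problems that are hard on chordal graphs can be solved on trees by dynamic programming. We show that, under standard complexity assumptions, minimum entropy coloring is an exception, even though the input is just a tree, with no weights, lists or costs.\medskip

If a proper coloring of an $n$-vertex graph has classes of sizes $x_1,x_2,\dots$, its entropy is
$$
-\sum_i \frac{x_i}{n}\log\frac{x_i}{n}.
$$
We write $\log$ for the binary logarithm and $\ln$ for the natural one, and empty classes contribute nothing. The least entropy of a coloring is the chromatic entropy, introduced by Alon and Orlitsky~\cite{AO96} in their study of coding with side information.\medskip

Cardinal, Fiorini, and Joret~\cite[Theorem~7]{CFJ12} proved that finding a minimum entropy coloring is NP-hard on unweighted chordal graphs, and noted that their instances are strongly chordal. These instances have unbounded clique number. We determine how far their theorem can be extended as the clique number $\omega$ decreases. For fixed $\omega$, the unweighted problem can be solved in time $n^{O(\omega\log n)}$, so it is unlikely to be NP-hard. Our main result is that this running time is optimal under the Exponential Time Hypothesis, up to an absolute constant factor in the exponent, for every $\omega\ge2$ (Theorem~\ref{thm:eth}). The case $\omega=2$ is that of trees. Under the same hypothesis, the reduction also gives the optimal dependence on $\epsilon$ of the time needed to reach an additive error of $\epsilon$ bits (Corollary~\ref{cor:eps}). When $\omega$ is unbounded, it gives NP-hardness on block graphs (Theorem~\ref{thm:block}).

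\section{Minimum Entropy Coloring}

All colorings are proper and use positive integers as colors. The {\em profile} of a coloring $\phi$ is the vector $x(\phi)$ with entries $x_i:=|\phi^{-1}(i)|$. If we put
$$
\Phi(\phi):=\sum_i x_i\ln x_i,
$$
then the entropy of $\phi$ is $\log n-\Phi(\phi)/(n\ln 2)$. The problem can thus be stated as follows.
\begin{description}
\item[\sc instance:] A graph $G$ with $n:=|G|$ vertices
\item[\sc solution:] A coloring $\phi$ of $G$
\item[\sc objective:] Minimize the entropy of $\phi$ or, equivalently, maximize $\Phi(\phi)$
\end{description}
The minimum entropy is denoted by $\OPT(G)$. In the weighted version, the vertices have nonnegative rational weights of total $1$, and $x_i/n$ is replaced by the weight of the $i$th class. Weights appear only in Theorem~\ref{thm:alg}(b).

\paragraph{Results.}

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $m$ variables cannot be solved in time $O(2^{\delta m})$.

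\begin{theorem}
\label{thm:eth}
Assume ETH. There is a constant $\gamma>0$ such that, for every fixed $\omega\ge2$, the minimum entropy coloring problem cannot be solved in time $O(n^{\gamma\omega\log n})$ on connected unweighted chordal graphs with clique number at most $\omega$, even if an additive error of $n^{-3}$ bits is allowed. In particular, it cannot be solved in time $n^{o(\log n)}$ on unweighted trees.
\end{theorem}

A weaker hypothesis is enough to exclude polynomial time.

\begin{theorem}
\label{thm:fpt}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, the minimum entropy coloring problem has no polynomial-time algorithm on unweighted trees.
\end{theorem}

A {\em block graph} is a graph whose biconnected components are cliques. Block graphs form a proper subclass of strongly chordal graphs~\cite{BLS99}, so the next theorem strengthens the hardness result of~\cite{CFJ12}.

\begin{theorem}
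\label{thm:block}
The minimum entropy coloring problem is NP-hard on connected unweighted block graphs, even if an additive error of $n^{-3}$ bits is allowed.
\end{theorem}

The matching upper bounds use standard dynamic programming.

\begin{theorem}
\label{thm:alg}
Let $G$ be a chordal graph with clique number at most $\omega$, where $\omega\ge2$.
\begin{enumerate}[(a)]
\item If $G$ is unweighted, a minimum entropy coloring can be found in time $n^{O(\omega\log n)}$.
\item For $0<\epsilon\le1$, a coloring with entropy at most $\OPT(G)+\epsilon$ can be found in time $2^{O(\omega\log^2(\omega/\epsilon))}$ times a polynomial in the input size, even if $G$ is weighted.
\end{enumerate}
\end{theorem}

By part (a), Theorem~\ref{thm:eth} cannot be strengthened to NP-hardness unless every problem in NP can be solved in time $n^{O(\log n)}$. Taking $\epsilon=n^{-3}$ in Theorem~\ref{thm:eth} shows that the exponent in part (b) also has the right order when $\omega$ is fixed and $\epsilon$ tends to $0$.

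\begin{corollary}
\label{cor:eps}
Assume ETH and fix $\omega\ge2$. No algorithm, given $\epsilon\in(0,1]$ and an unweighted chordal graph with clique number at most $\omega$, achieves an additive error of $\epsilon$ bits in time $2^{(\gamma/10)\,\omega\log^2(1/\epsilon)}\,n^{O(1)}$.
\end{corollary}

\paragraph{Earlier Work.}

Besides the result on chordal graphs, the problem is known to be NP-hard on unweighted planar graphs~\cite{CFV04} and on weighted interval graphs~\cite{CFJ08}. It is polynomial on weighted co-interval graphs~\cite{GJQ07}. It can be approximated within $\log e$ bits on perfect graphs, and within one bit on unweighted interval graphs~\cite{CFJ12}. An optimal coloring may need arbitrarily more colors than the chromatic number~\cite{CFV04}. We are not aware of an earlier hardness result on any class of bounded treewidth.

The closest analogue of Theorem~\ref{thm:eth} is due to Araujo, Nisse, and P\'erennes~\cite{ANP14}. They showed that max-coloring, in which each class pays for its heaviest vertex, has complexity $n^{\Theta(\log n)}$ on trees under ETH. Vertex weights are essential there, since unweighted max-coloring is ordinary coloring. We also use an idea from minimum sum coloring, where the objective is $\sum_v\phi(v)$. Kubicka and Schwenk~\cite{KS89} solved that problem on trees in linear time, and gave recursively defined trees that force a prescribed color at the root. The towers of Section~\ref{sec:hard} are variants of their trees.

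\paragraph{Outline of the Reduction.}

Consider the case of trees. To a forest $F$ we add a much larger and very rigid forest, whose color classes have sizes close to $B/r,B/r^2,B/r^3,\dots$, and we expand $\Phi$ around this profile. The first-order term forces $F$ to receive a minimum sum coloring. The second-order term selects, among all minimum sum colorings, one whose profile is farthest from a point of our choice, in a weighted Euclidean norm. We build $F$ from trees that each have exactly two optimal profiles, with a prescribed difference. This encodes the problem of finding a longest subset sum of given vectors in dimension $\Theta(\log n)$.

\paragraph{Grundy Colorings.}

We use the following standard facts about a chordal graph with clique number at most $\omega$~\cite{BLS99}. It is $\omega$-colorable, each of its $m$-vertex subgraphs has at most $\omega m$ edges, and a tree decomposition with bags of size at most $\omega$ can be found in polynomial time.

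A coloring is {\em Grundy} if every vertex of color $i$ has neighbors of all colors smaller than $i$. Both parts of the next lemma are known; see~\cite{CFJ08} for the first and Irani~\cite{I94} for the second.

\begin{lemma}
\label{lem:grundy}
A minimum entropy coloring whose classes are numbered by nonincreasing size is Grundy. A Grundy coloring of an $n$-vertex chordal graph with clique number at most $\omega$ uses at most $2\omega(\lfloor\log n\rfloor+1)$ colors.
\end{lemma}
\begin{proof}
By strict convexity, moving a vertex to another class that is at least as large as its own increases $\Phi$. This gives the first statement. For the second, let $m_i$ be the number of vertices of color at least $i$. Each vertex of color at least $i+2\omega$ has neighbors of colors $i,\dots,i+2\omega-1$. Hence $2\omega m_{i+2\omega}\le\omega m_i$, that is, $m_{i+2\omega}\le m_i/2$.
\end{proof}

\section{Longest Vector Sum}

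Our reduction goes through the following problem.
\begin{description}
\item[\sc instance:] Vectors $a_0,a_1,\dots,a_\ell\in\ZZ^\kappa$
\item[\sc solution:] A set $I\subseteq\{1,\dots,\ell\}$
\item[\sc objective:] Maximize $\|a_0+\sum_{j\in I}a_j\|_2$
\end{description}
This is Euclidean norm maximization over a zonotope. Its W[1]-hardness with respect to the dimension was recently proved in three independent works~\cite{Cao26,Das26,DJ26}. We need an explicit form with polynomially bounded integer entries, so we include a short proof; we do not claim the hardness of this problem as new. Labeling the vertices by a Sidon set is a standard device in such reductions (see for instance~\cite{FGHS25}).

A {\em clique instance} is a pair $(\Gamma,k)$, where $\Gamma$ is a graph on $\{1,\dots,N\}$ with at least one edge, and $2\le k\le N$.

\begin{lemma}
\label{lem:lvs}
Given a clique instance, one can compute in polynomial time vectors $a_0,\dots,a_\ell\in\ZZ^{k+2}$ and a positive integer $P$ such that $\Gamma$ has a $k$-clique if and only if $\|a_0+\sum_{j\in I}a_j\|_2\ge P$ for some $I$. The numbers $\ell\ge1$ and $P$, and the absolute values of all entries, are $N^{O(1)}$.
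\end{lemma}
\begin{proof}
Let $s_v:=v+2Nv^2$, which is at most $\rho:=3N^3$. For $u\ne v$, the difference $s_u-s_v$ determines $(u,v)$: its residue modulo $2N$ gives $u-v$, and then $u^2-v^2$ gives $u+v$. For $0\le\beta<\alpha\le k$, let
$$
D_{\alpha\beta}:=\begin{cases}
\{s_v: 1\le v\le N\}&\text{if }\beta=0,\\
\{s_u-s_v: u\text{ and }v\text{ are adjacent in }\Gamma\}&\text{otherwise.}
\end{cases}
$$
Then $\Gamma$ has a $k$-clique if and only if there are reals $y_0,\dots,y_k$ with
\begin{equation}
\label{eq:csp}
y_\alpha-y_\beta\in D_{\alpha\beta}\qquad\text{for all }0\le\beta<\alpha\le k.
\end{equation}

Index the coordinates by $0,\dots,k$ and $*$, and write $\ee_\alpha$ for the unit vectors. Put
$$
L:=2k(k+1)\rho^2,\qquad P:=(k+1)L^2/2,\qquad g_{\alpha\beta}(d):=Ld\,(\ee_\alpha-\ee_\beta)+d^2\ee_*.
$$
For each pair $\beta<\alpha$, let $d_0<d_1<\cdots$ be the elements of $D_{\alpha\beta}$, and include all vectors $g_{\alpha\beta}(d_j)-g_{\alpha\beta}(d_{j-1})$ in the list $a_1,\dots,a_\ell$. Let $a_0:=\sum_{\beta<\alpha}g_{\alpha\beta}(\min D_{\alpha\beta})-P\ee_*$.

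Fix a set $I$. For a pair $\beta<\alpha$, let $A$ be the union of the intervals $[d_{j-1},d_j]$ whose vectors are selected by $I$, and define the integers
$$
p_{\alpha\beta}:=d_0+\int_A d\xi,\qquad q_{\alpha\beta}:=d_0^2+\int_A2\xi\,d\xi.
$$
Since $2\xi$ is strictly increasing and $A\subseteq[d_0,\rho]$, we have $p_{\alpha\beta}^2\le q_{\alpha\beta}\le2\rho^2$. The first inequality is an equality exactly when the selected intervals form an initial segment, possibly empty. In that case $p_{\alpha\beta}\in D_{\alpha\beta}$, and every element of $D_{\alpha\beta}$ is obtained from some initial segment.

Let $w:=\sum p_{\alpha\beta}(\ee_\alpha-\ee_\beta)$ and $T:=\sum q_{\alpha\beta}$, where sums are over all pairs $\beta<\alpha$. Then $0\le T<L$, and
$$
\Big\|a_0+\sum_{j\in I}a_j\Big\|_2^2=L^2\|w\|_2^2+(T-P)^2=P^2+T^2-L^2R,
$$
where $R$ is the integer $(k+1)T-\|w\|_2^2$. We have $\sum p_{\alpha\beta}(w_\alpha-w_\beta)=\|w\|_2^2$. As the entries of $w$ sum to zero, we also have $\sum(w_\alpha-w_\beta)^2=(k+1)\|w\|_2^2$. Therefore
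$$
R=(k+1)\sum\big(q_{\alpha\beta}-p_{\alpha\beta}^2\big)+\frac1{k+1}\sum\big((k+1)p_{\alpha\beta}-w_\alpha+w_\beta\big)^2\ \ge\ 0.
$$
So the norm is at least $P$ if and only if $R=0$. If $R=0$, then $y:=w/(k+1)$ satisfies~\eqref{eq:csp}. Conversely, given a solution of~\eqref{eq:csp}, select the initial segments with $p_{\alpha\beta}=y_\alpha-y_\beta$. Then $w_\alpha=(k+1)y_\alpha-(y_0+\dots+y_k)$, and $R=0$.
\end{proof}

\section{Hardness for Unweighted Trees and Chordal Graphs}
\label{sec:hard}

The lower bounds all come from the following reduction.

\begin{theorem}
\label{thm:red}
Given a clique instance $(\Gamma,k)$ and a positive integer $t\equiv1\pmod3$, one can compute, in time $(Nt\,2^{k/t})^{O(1)}$, a connected $n$-vertex chordal graph $G$ with clique number at most $2t$ and a rational number $\tau$ such that
\begin{itemize}
\item if $\Gamma$ has a $k$-clique, then $\OPT(G)\le\tau$;
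\item otherwise, $\OPT(G)\ge\tau+2n^{-3}$.
\end{itemize}
The constant in the exponent is absolute.
\end{theorem}

The proof requires some terminology and five lemmas. We divide the colors into consecutive {\em levels} of $t$ colors each. The level of color $i$ is $\lambda(i):=\lceil i/t\rceil$, and its {\em position} is $\pi(i):=i-(\lambda(i)-1)t$. The {\em cost} of color $i$ is the pair
$$
c(i):=(\lambda(i),\pi(i))\in\ZZ^2.
$$
Pairs are added coordinatewise and compared lexicographically. A coloring is {\em cheap} if it minimizes $\sum_vc(\phi(v))$. Thus it first minimizes the {\em level sum}, and then the {\em position sum}. Since $c$ is strictly increasing, cheap colorings are Grundy. For a finitely supported vector $y$ indexed by the colors, let
$$
Q(y):=\sum_i r^{\lambda(i)}y_i^2,\qquad\text{where } r:=2^{40}.
$$
A reader interested only in trees can take $t=1$. Then $\lambda(i)=i$, positions play no role, and cheap colorings are minimum sum colorings.

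\paragraph{Towers.}

For a color $i$ with $c(i)=(j,s)$, we define the {\em tower} $C_i$ by induction on $j$. Start with a clique of $s$ vertices, called the {\em top cell}. The tower, its top cell, and the vertices of this cell are said to have {\em rank} $j$. For each $d=1,\dots,j-1$, add $4^d$ disjoint copies of $C_{(j-d)t}$, and join their top cells completely to the top cell of $C_i$. These cells are its {\em children}.

A tower is thus a rooted tree of cells, and all cells except possibly the top one have $t$ vertices. It is a connected chordal graph with clique number at most $2t$. By induction it has at most $8^{j-1}$ cells, because $1+\sum_{d=1}^{j-1}4^d8^{j-d-1}\le8^{j-1}$.

A coloring of a disjoint union of towers is {\em standard} if each cell of rank $j$ and size $s$ receives the first $s$ colors of level $j$. In an arbitrary coloring, a vertex is {\em misplaced} if the level of its color differs from its rank.

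\begin{lemma}
\label{lem:tower}
Let $\phi$ be a coloring of a disjoint union of towers, with $M$ misplaced vertices.
\begin{enumerate}[(a)]
\item The level sum of $\phi$ exceeds that of a standard coloring by at least $M/2$.
\item If $\phi$ is Grundy, then a cell of rank $j$ only receives colors of level at most $j+1$, and of level at most $j$ if it is a top cell.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $d(v)$ be the rank of $v$ minus $\lambda(\phi(v))$, and let $V^-:=\{v:d(v)>0\}$. Consider a cell $Y$ of rank $h$ with parent $X$. The set $X\cup Y$ is a clique and $|Y|=t$. Hence the number of misplaced vertices in $Y$ is at least the number of vertices of $X$ with a color of level $h$. When we sum over all $Y$, each $v\in V^-$ is counted $4^{d(v)}$ times, so
$$
M\ge\sum_{v\in V^-}4^{d(v)}\ge2\sum_{v\in V^-}(d(v)+1).
$$
The excess of the level sum is at least $(M-|V^-|)-\sum_{v\in V^-}d(v)$, which is at least $M/2$.

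(b) We show by induction on $j$ that the colors of a cell $X$ of rank $j$ are among the $jt$ smallest colors absent from its parent, where the parent of a top cell is empty. This implies (b). By induction, all colors on the children of $X$ are among the $(j-1)t$ smallest colors absent from $X$. So $X$ and its children use at most $jt$ colors in total. Since $\phi$ is Grundy, each color up to $\max\phi(X)$ that is absent from the parent appears on $X$ or on one of its children. Hence there are at most $jt$ such colors.
\end{proof}

The {\em pin} $R_i$ is obtained from two copies of $C_i$ by identifying a vertex of one top cell with a vertex of the other. The common vertex is the {\em root}.

\begin{lemma}
\label{lem:pin}
All cheap colorings of $R_i$ give color $i$ to the root, and they all have the same profile.
\end{lemma}
\begin{proof}
Let $s:=\pi(i)$. Deleting the root from the second copy leaves a disjoint union of towers, with unchanged ranks. Apply Lemma~\ref{lem:tower}(a) to this union and to the first copy. It shows that a coloring of $R_i$ minimizes the level sum if and only if it has no misplaced vertex. In such a coloring, every cell other than the two top cells uses a whole level. If the root has position $p$, the least position sum of the union of the top cells is $s^2+|p-s|$. So in a cheap coloring $p=s$, and both top cells use positions $1,\dots,s$.
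\end{proof}

\paragraph{Switches.}

A {\em switch} for a vector $a$ is a connected chordal graph with clique number at most $2t$ and a distinguished vertex, the {\em handle}, such that:
\begin{itemize}
\item the colors that the handle receives in cheap colorings are exactly $1$ and $2$;
\item for $b\in\{1,2\}$, all cheap colorings giving color $b$ to the handle have the same profile $x^{(b)}$;
\item $x^{(1)}-x^{(2)}=a$.
\end{itemize}

\begin{lemma}
\label{lem:basic}
Let $i\ge2$ and $c(i)=(j,s)$, and suppose that $t=1$ or $s\ge2$. There is a switch with $O(i^2t\,8^j)$ vertices for
$$
u_i:=\ee_i-\ee_1+(j-1)(\ee_1-\ee_{t+1})+(s-1)(\ee_1-\ee_2).
$$
\end{lemma}
\begin{proof}
Take a vertex $v$ and attach the following disjoint {\em pieces} to it:
\begin{itemize}
\item for each $h=1,\dots,j-1$, exactly $j-1$ copies of $C_{ht}$, with $v$ adjacent to the whole top cell;
\item $s-1$ single vertices adjacent to $v$;
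\item for each $l$ with $1<l<i$, exactly $i$ copies of $R_l$, with $v$ adjacent to the root.
\end{itemize}
The graph is chordal, with clique number at most $2t$. By our assumption, some piece consists of one vertex (if $t=1$, a copy of $C_1$). We choose this vertex as the handle.

The {\em penalty} of a piece for color $l$ is the increase in its minimum cost when $l$ is forbidden on the neighbors of $v$. Penalties are at least $(0,0)$, and Lemmas~\ref{lem:tower}(a) and~\ref{lem:pin} give the following.
\begin{itemize}
\item The penalty of $C_{ht}$ is zero unless $\lambda(l)=h$, in which case its first coordinate is at least $1$. If $\lambda(l)=h=1$, the piece is a clique and the penalty is $c(t+1)-c(l)=(1,1-l)$.
\item Each of the $s-1$ single vertices has penalty $(0,1)$ for color $1$, and zero for other colors.
\item The pin $R_l$ has penalty at least $(0,1)$ for color $l$, and zero for other colors.
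\end{itemize}
Let $f(l)$ be $c(l)$ plus the total penalty for $l$. The colors of $v$ in cheap colorings are the minimizers of $f$. We have $f(i)=(j,s)$ and
$$
f(1)=(1,1)+(j-1)(1,0)+(s-1)(0,1)=(j,s).
$$
For $l>i$ we have $f(l)\ge c(l)>(j,s)$. For $1<l<i$ there are three cases.
\begin{itemize}
\item If $\lambda(l)=j$, the pins give $f(l)\ge(j,\pi(l)+i)>(j,s)$.
\item If $1<\lambda(l)<j$, the towers make the first coordinate of $f(l)$ at least $\lambda(l)+j-1>j$.
\item If $1=\lambda(l)<j$, then $f(l)\ge\big(j,\,l-(j-1)(l-1)+i\big)$. This exceeds $(j,s)$, because $(j-1)(l-1)\le(j-1)t=i-s$.
\end{itemize}
So there are two kinds of cheap colorings. In the first, $v$ has color $i$ and every piece is colored cheaply; the handle has color $1$. In the second, $v$ has color $1$, the copies of $C_t$ use colors $2,\dots,t+1$, the $s-1$ single vertices have color $2$, and all other pieces are colored cheaply; the handle has color $2$. In both cases the profile of every piece is determined, and the two total profiles differ by $u_i$.
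\end{proof}

By combining these switches we obtain a scaled copy of the Euclidean lattice $\ZZ^\kappa$.

\begin{lemma}
\label{lem:embed}
Let $t\equiv1\pmod3$ and $\kappa\ge1$. There are positive integers $\sigma$ and $J_0\le4\kappa/t+1$, and a linear map $\iota$ from $\ZZ^\kappa$ to the integer vectors supported on the first $J_0$ levels, such that
$$
Q(\iota(a))=\sigma\|a\|_2^2\qquad\text{for all }a\in\ZZ^\kappa.
$$
A switch for $\iota(a)$, with a cheap coloring for each color of the handle, can be built in time polynomial in $\kappa$, $t$, $2^{\kappa/t}$ and $\|a\|_1$. If $t\ge3\kappa+1$, then $J_0=1$ and this switch is a block graph that does not depend on $t$.
\end{lemma}
\begin{proof}
Take switches for $a$ and $a'$, join their handles by an edge, and keep the first handle. The cheap colorings of the new graph are exactly the pairs of cheap colorings in which the two handles have different colors. Hence it is a switch for $a-a'$. A single edge is a switch for $0$. We can therefore realize any integer combination of the vectors $u_i$, using a number of switches proportional to the sum of the absolute values of the coefficients.

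We now form disjoint triples of consecutive colors. If $t=1$, these are $(2,3,4),(5,6,7),\dots$ If $t\ge4$, we split positions $2,\dots,t$ of each level into $(t-1)/3$ triples. Let $i_1<\dots<i_\kappa$ be the smallest colors of the first $\kappa$ triples, and let $J_0:=\lambda(i_\kappa+2)$. Thus $J_0=3\kappa+1$ if $t=1$, and $J_0=\lceil3\kappa/(t-1)\rceil$ otherwise. In both cases $J_0\le4\kappa/t+1$.

Lemma~\ref{lem:basic} applies to all colors of a triple $(i,i+1,i+2)$, and $c(i)-2c(i+1)+c(i+2)=(0,0)$. It follows that
$$
u_i-2u_{i+1}+u_{i+2}=\ee_i-2\ee_{i+1}+\ee_{i+2}.
$$
The value of $Q$ at this vector is $\theta r^{\lambda(i)}$, where $\theta:=1+4r+r^2$ if $t=1$, and $\theta:=6$ otherwise. Since $r$ is a perfect square, we may define
$$
\iota(a):=\sum_{\alpha=1}^\kappa a_\alpha\,r^{(J_0-\lambda(i_\alpha))/2}\big(\ee_{i_\alpha}-2\ee_{i_\alpha+1}+\ee_{i_\alpha+2}\big).
$$
The triples are disjoint, so the identity holds with $\sigma:=\theta r^{J_0}$. The bound on the construction time follows from the bound on $J_0$.

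If $t\ge3\kappa+1$, the $\kappa$ triples lie in level $1$. The switch is then made of single vertices and of pins of rank $1$, joined by bridges. Such a pin consists of two cliques sharing a vertex. So the switch is a block graph, and its description does not involve $t$.
\end{proof}

\paragraph{From Costs to Entropy.}

The next lemma is the main step. A Taylor expansion alone does not prove it, since colorings far from the intended profile, such as a $2$-coloring of a tree, must also be excluded.

\begin{lemma}
\label{lem:transfer}
Let $F$ be a nonempty graph whose Grundy colorings all use at most $K:=Jt$ colors, where $J$ is a positive integer. Suppose we are given a cheap coloring $\psi$ of $F$, a vector $z\in\ZZ^K$, and a positive integer $q$. In time polynomial in $|F|$, $t$, $2^J$, $\|z\|_1$ and $\log q$, one can compute a disjoint union $Z$ of towers of rank at most $J$, whose standard colorings use all $K$ colors, and a rational number $\tau$, with the following properties. Let $F+Z$ be the disjoint union of $F$ and $Z$, and let $n:=|F+Z|$.
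\begin{enumerate}[(a)]
\item If a cheap coloring of $F$ has a profile $x$ with $Q(x+z)\ge q$, then together with any standard coloring of $Z$ it gives a coloring of $F+Z$ with entropy at most $\tau$.
\item If $F$ has no such coloring, then $\OPT(F+Z)\ge\tau+2n^{-3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first absorb the position sum into the vector $z$. Let $m:=|F|$ and $S_0:=m+\|z\|_1$, and put
$$
z'_i:=z_i+S_0^2\,r^{J-\lambda(i)}\,(t-\pi(i))\qquad(1\le i\le K).
$$
The vector $z'$ is nonincreasing within each level. Let $x$ be the profile of a coloring of $F$ with colors in $\{1,\dots,K\}$. Since $\sum_ix_i=m$, we have
\begin{equation}
\label{eq:shift}
Q(x+z')=Q(x+z)-2S_0^2r^J\sum_i\pi(i)x_i+A_1\qquad\text{and}\qquad0\le Q(x+z)\le S_0^2r^J,
\end{equation}
where $A_1$ does not depend on $x$.

Next we construct $Z$. Let
$$
S:=3t\,(m+\|z'\|_1),\qquad B:=8S^3r^{2J},\qquad b_j:=B/r^j.
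$$
For $j\le J$, the number $b_j$ is an integer and is at least $8S^3$. Let $\mu_j:=b_j+z'_{(j-1)t+1}\le2b_j$ for $1\le j\le J$, and $\mu_j:=0$ for $j>J$. Let
$$
\nu_j:=\sum_{d\ge1}4^d\mu_{j+d}\ \le\ 16\,b_{j+1}.
$$
For $j\le J$ and $s\le t$, we require $Z$ to have exactly
$$
b_j+z'_{(j-1)t+s}-\nu_j
$$
towers of rank $j$ whose top cell has at least $s$ vertices. These numbers are nonnegative and nonincreasing in $s$, so they define $Z$. By downward induction on $j$, the graph $Z$ has $\mu_j$ cells of rank $j$, of which $\nu_j$ are not top cells. Hence a standard coloring of $Z$ uses color $i$ exactly $\beta_i+z'_i>0$ times, where $\beta_i:=b_{\lambda(i)}$.

Consider a coloring $\phi$ of $F+Z$ with colors in $\{1,\dots,K\}$. Write its profile as $\beta+y$, and let $\Lambda(\phi)$ be its level sum. With $\eta(u):=(1+u)\ln(1+u)-u$, we have
$$
(\beta_i+y_i)\ln(\beta_i+y_i)=(\beta_i+y_i)\ln\beta_i+y_i+\beta_i\,\eta(y_i/\beta_i).
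$$
Summing over $i$ gives
\begin{equation}
\label{eq:expand}
\Phi(\phi)=A_2-\Lambda(\phi)\ln r+E(\phi),\qquad\text{where } E(\phi):=\sum_{i=1}^K\beta_i\,\eta(y_i/\beta_i),
\end{equation}
and $A_2:=n\ln B+n-\sum_i\beta_i$ does not depend on $\phi$. We use three estimates:
\begin{equation}
\label{eq:eta}
\begin{aligned}
0\le\eta(u)&\le u^2&&\text{for }u\ge-1,\\
\eta(u)&\le3|u|&&\text{for }-1\le u\le19,\\
|\eta(u)-u^2/2|&\le|u|^3&&\text{for }|u|\le1.
\end{aligned}
\end{equation}
The function $\eta$ is convex with $\eta(0)=\eta'(0)=0$. Together with $\ln(1+u)\le u$, this gives the first estimate. The second follows from convexity, $\eta(-1)=1$ and $\eta'(19)=\ln20<3$. The third follows from the series $\eta(u)=\sum_{p\ge2}(-u)^p/(p(p-1))$.

Let $\phi^*$ be a minimum entropy coloring of $F+Z$ with classes numbered by nonincreasing size. By Lemma~\ref{lem:grundy} it is Grundy, and so are its restrictions to $F$ and to $Z$.

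\begin{claim}
\label{cl:size}
The coloring $\phi^*$ uses no color larger than $K$, and uses each color $i\le K$ at most $20\beta_i$ times.
\end{claim}
\begin{proof}
By Lemma~\ref{lem:tower}(b), a color of level $j$ can appear in $Z$ only on cells of rank at least $j$, and on cells of rank $j-1$ that are not top cells. There are no such cells if $j>J$. With the hypothesis on $F$, this gives the first statement. A color appears at most once on each cell. So a color of level $j\le J$ is used at most $\sum_{h\ge j}\mu_h+\nu_{j-1}+m\le3b_j+16b_j+b_j$ times.
\end{proof}

Call a coloring of $F+Z$ {\em regular} if it uses only colors in $\{1,\dots,K\}$, is standard on $Z$, and minimizes the level sum on $F$. Extending $\psi$ gives such a coloring. By Lemma~\ref{lem:tower}(a), regular colorings attain the minimum level sum $\Lambda_0$ of $F+Z$.

\begin{claim}
\label{cl:regular}
The coloring $\phi^*$ is regular.
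\end{claim}
\begin{proof}
Let $\Delta:=\Lambda(\phi^*)-\Lambda_0$, and let $M$ be the number of misplaced vertices of $Z$. Lemma~\ref{lem:tower}(a) gives $M\le2\Delta$. Comparing $\phi^*$ with a regular coloring in~\eqref{eq:expand}, and using $E\ge0$, gives $\Delta\ln r\le E(\phi^*)$.

Let $\beta+y$ be the profile of $\phi^*$. Write $y=y'+y''$, where $y'$ is the difference between the profiles of $\phi^*$ and of a standard coloring on the union of the cells of size $t$. A cell of size $t$ with $p$ misplaced vertices contributes at most $2p$ to $\|y'\|_1$, so $\|y'\|_1\le2M$. The vector $y''$ is the sum of $z'$, of the profile of $\phi^*$ on $F$, and of the corresponding difference on the cells of size less than $t$. The number of these cells is $\sum_j(z'_{(j-1)t+1}-z'_{jt})\le\|z'\|_1$. Hence
$$
\|y''\|_1\le\|z'\|_1+m+2t\|z'\|_1\le S.
$$
By Claim~\ref{cl:size}, we have $-1\le y_i/\beta_i\le19$. If $|y'_i|\ge|y''_i|$, the second estimate in~\eqref{eq:eta} bounds the $i$th term of $E(\phi^*)$ by $6|y'_i|$. Otherwise, the first estimate bounds it by $4(y''_i)^2/\beta_i$. Therefore
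$$
\Delta\ln r\le E(\phi^*)\le12M+4S^2/b_J\le24\Delta+1.
$$
Since $\ln r>25$ and $\Delta$ is a nonnegative integer, we get $\Delta=0$ and $M=0$.

In particular, $\phi^*$ minimizes the level sum on $F$, and each cell of size $t$ uses its whole level. The neighbors of a top cell have colors of lower levels. By the Grundy property, the top cell thus uses an initial segment of its level, and $\phi^*$ is standard on $Z$.
\end{proof}

Let $\phi$ be a regular coloring with profile $x$ on $F$. Then $y=x+z'$ and $\|y\|_1\le S$. The third estimate in~\eqref{eq:eta} gives
\begin{equation}
\label{eq:second}
\Big|E(\phi)-\frac{Q(x+z')}{2B}\Big|\le\frac{S^3}{b_J^2}=\frac1{8B}.
\end{equation}
As $Q(x+z')$ is an integer, \eqref{eq:expand} and~\eqref{eq:second} show that $\phi^*$ maximizes it among regular colorings. By~\eqref{eq:shift}, the position sum of $\phi^*$ on $F$ is then at most that of $\psi$. So $\phi^*$ is cheap on $F$.

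Now let $\phi$ be any coloring that is cheap on $F$ and standard on $Z$. It is regular, because cheap colorings are Grundy. From \eqref{eq:shift}, \eqref{eq:expand} and~\eqref{eq:second} we obtain
$$
\Big|\Phi(\phi)-A_3-\frac{Q(x+z)-q}{2B}\Big|\le\frac1{8B},
$$
where $A_3$ does not depend on $\phi$ and is given explicitly in terms of the cost of $\psi$. The coloring in (a) thus has $\Phi\ge A_3-1/(8B)$, while in case (b) we have $\Phi(\phi^*)\le A_3-3/(8B)$.

The entropies corresponding to these two bounds differ by at least $1/(4Bn)$. We have $n\ge b_1/2$, and $b_1/2=B/(2r)\ge108r$ because $S\ge3$. Hence $n^2\ge54B$, and the difference is at least $13n^{-3}$. Any rational $\tau$ within $n^{-3}$ of the midpoint of the two entropies has the required properties, and one can be computed in time polynomial in $n$ and $\log q$. Finally, $n\le m+2KB$ is polynomial in $|F|$, $t$, $2^J$ and $\|z\|_1$.
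\end{proof}

\paragraph{The Reduction.}

We now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Let $a_0,\dots,a_\ell$ and $P$ be given by Lemma~\ref{lem:lvs}, and apply Lemma~\ref{lem:embed} with $\kappa:=k+2$. Let $F$ be the disjoint union of switches for $\iota(a_1),\dots,\iota(a_\ell)$. Let $\psi$ be a cheap coloring of $F$ in which every handle has color $2$. The profiles of the cheap colorings of $F$ are exactly the vectors
$$
x_I:=x(\psi)+\sum_{j\in I}\iota(a_j),\qquad I\subseteq\{1,\dots,\ell\}.
$$
With $z:=\iota(a_0)-x(\psi)$, we have $Q(x_I+z)=\sigma\|a_0+\sum_{j\in I}a_j\|_2^2$. So $\Gamma$ has a $k$-clique if and only if $Q(x_I+z)\ge q:=\sigma P^2$ for some $I$.

Let $J:=J_0+4(\lfloor\log|F|\rfloor+1)$. By Lemma~\ref{lem:grundy}, the Grundy colorings of $F$ use at most $Jt$ colors, and so $z$ is supported on these colors. Lemma~\ref{lem:transfer} provides $Z$ and $\tau$. The quantities $|F|$, $2^J$, $\|z\|_1$ and $q$ are all $(Nt\,2^{k/t})^{O(1)}$, which gives the running time.

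It remains to make the graph connected. Fix a standard coloring of $Z$ and a vertex $v$ of color $3$ in it. Every tower contains a cell of rank $1$, hence a vertex of color $1$. Join $v$ to one such vertex in each tower other than its own, and to the handle of each component of $F$. The new edges are bridges, so the resulting connected graph $G$ is chordal with clique number at most $2t$. Adding edges does not decrease the minimum entropy, so the bound of Lemma~\ref{lem:transfer}(b) carries over to $G$. The coloring in Lemma~\ref{lem:transfer}(a) remains proper, since handles have color $1$ or $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Under ETH, there is $\delta>0$ such that $3$-colorability of $m$-vertex graphs cannot be decided in time $O(2^{\delta m})$~\cite{IPZ01}. Fix $\omega\ge2$, and let $t$ be the largest integer with $t\equiv1\pmod3$ and $2t\le\omega$. Then $\omega\le2t+5\le7t$.

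We use the usual grouping reduction to the clique problem (see~\cite{CFK15}). Given an $m$-vertex graph, with $m$ large in terms of $\omega$, split its vertices into $k:=\lceil\sqrt{tm}\,\rceil$ nonempty groups of size at most $\lceil m/k\rceil$. The vertices of $\Gamma$ are the proper $3$-colorings of the individual groups. Two of them are adjacent if they color different groups and their union is proper. The original graph is $3$-colorable if and only if $\Gamma$ has a $k$-clique. If $\Gamma$ has no edge or fewer than $k$ vertices, we reject. Otherwise we apply Theorem~\ref{thm:red}.

Since $N\le k\,3^{\lceil m/k\rceil}$, we have $\log(Nt\,2^{k/t})\le3\sqrt{m/t}$ for large $m$. So both $n$ and the time of the reduction are at most $2^{C\sqrt{m/t}}$, for an absolute constant $C$. A coloring of $G$ with additive error at most $n^{-3}$ has entropy at most $\tau+n^{-3}$ in one case, and at least $\tau+2n^{-3}$ in the other. It therefore decides $3$-colorability. Finally,
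$$
n^{\gamma\omega\log n}=2^{\gamma\omega\log^2n}\le2^{7\gamma C^2m},
$$
so the theorem holds with $\gamma:=\delta/(7C^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
For $t=1$, Theorem~\ref{thm:red} produces a tree in time $2^{O(k)}N^{O(1)}$. A polynomial-time algorithm for trees would then solve the $k$-clique problem in time $2^{O(k)}N^{O(1)}$. This problem is W[1]-complete with respect to $k$ (see~\cite{CFK15}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
We reduce from the NP-complete clique problem, following the proof of Theorem~\ref{thm:red} with other values of $t$ and $J$. By Lemma~\ref{lem:embed}, the graph $F$ is the same for all $t\ge3\kappa+1$ with $t\equiv1\pmod3$. It is a block graph with $N^{O(1)}$ vertices, and $J_0=1$. Choose $t:=3\max\{\kappa,|F|\}+1$. The Grundy colorings of $F$ use at most $|F|\le t$ colors, so Lemma~\ref{lem:transfer} applies with $J=1$. Towers of rank $1$ are cliques, and the edges added in the last step are bridges. Hence $G$ is a connected block graph, built in polynomial time, and the gap between the two cases is again $2n^{-3}$.
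\end{proof}

\section{Algorithms for Bounded Clique Number}

We end with the upper bounds. Both algorithms work on a tree decomposition of $G$ of polynomial size, with bags of size at most $\omega$ and at most two children per node. We may assume that $2\le\omega\le n$.

\paragraph{Exact Algorithm.}

There are only quasi-polynomially many relevant profiles, and we can list them all.

\begin{proof}[Proof of Theorem~\ref{thm:alg}(a)]
By Lemma~\ref{lem:grundy}, it suffices to use $K:=2\omega(\lfloor\log n\rfloor+1)$ colors. For each node and each of the at most $K^\omega$ colorings of its bag, compute the set of profiles of the extensions of this coloring to the vertices in the bags below the node, with one witness for each profile. Each set has at most $(n+1)^K$ elements. It is obtained by combining the compatible entries of the children, counting shared vertices once. At the root, choose a profile that maximizes the integer $\prod_ix_i^{x_i}$. The total time is $K^{O(\omega)}n^{O(K)}=n^{O(\omega\log n)}$.
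\end{proof}

\paragraph{Approximation Scheme.}

Here we first reduce the number of colors, and then guess the distribution of the colors approximately.

\begin{proof}[Proof of Theorem~\ref{thm:alg}(b)]
Let $w(v)$ be the weight of $v$. Let $p_1\ge p_2\ge\cdots$ be the class weights of an optimal coloring, and let $T_i:=\sum_{l\ge i}p_l$. The vertices of color at least $i$ can be recolored with $\omega$ new colors. So if $T_i>0$, optimality and the chain rule show that the distribution $(p_l/T_i)_{l\ge i}$ has entropy at most $\log\omega$. Its largest entry $p_i/T_i$ is then at least $1/\omega$. Hence $T_{i+1}\le(1-1/\omega)T_i$.

Let $K_0:=\lceil\omega\ln(3\omega/\epsilon)\rceil$, and recolor the vertices of color larger than $K_0$ with $\omega$ new colors. The entropy increases by at most $T_{K_0+1}\log\omega\le\epsilon/3$. We obtain a coloring $\phi'$ with at most $K:=K_0+\omega$ colors, whose class weights we denote by $p'_i$.

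Let $M:=\lceil5K/\epsilon\rceil$. We minimize
\begin{equation}
\label{eq:cross}
\sum_vw(v)\log\frac{M+K}{a_{\phi(v)}}
\end{equation}
over all $K$-colorings $\phi$ and all vectors $(a_1,\dots,a_K)$ of positive integers with sum at most $M+K$. For a fixed vector this is a sum of vertex costs, so dynamic programming finds the best coloring in time $K^{O(\omega)}$ times a polynomial. If the logarithms are rounded to within $\epsilon/6$, the pair we find is optimal up to $\epsilon/3$.

By Gibbs' inequality, the entropy of $\phi$ is at most~\eqref{eq:cross}. For $\phi'$ and $a_i:=\lfloor Mp'_i\rfloor+1$, the value of~\eqref{eq:cross} exceeds the entropy of $\phi'$ by at most $\log(1+K/M)\le\epsilon/3$. So the coloring we return has entropy at most $\OPT(G)+\epsilon$. The number of vectors is at most $(M+K)^K=2^{O(\omega\log^2(\omega/\epsilon))}$.
\end{proof}

\end{document}
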